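# Almost Global Stabilization of Inverted Equilibria of Analytic Mechanical Systems by Random Vibrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time motion of damped mechanical systems on a vertically vibrating base. The configuration manifold is compact, the kinetic energy is analytic, and the height of the center of mass is an analytic Morse function. For every compact family of such systems and every positive bound on the displacement of the base, we construct one random vibration under which each system converges almost surely, from almost every initial state, to a local maximum of the height. The vibration is a sequence of independent draws from finitely many smooth pulses. It uses no measurements, and no controllability rank condition is assumed. If all forces are analytic and the symmetric products have full rank away from the equilibria, a perturbed vibration succeeds from every non-equilibrium state. We verify this rank condition for planar chains of point masses with any number of links. No periodic input can make an equilibrium asymptotically stable with such a basin.

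## 1. Introduction

Stephenson [22] and Kapitza [16] found that a pendulum can be balanced upside down by shaking its pivot. Acheson [2] extended this to chains with any number of links. Bullo [8] explained the effect for affine connection systems, where averaging produces an additional force given by symmetric products. Related stabilization conditions for moving constraints are due to Bressan and Rampazzo [7]. The classical upside-down theorems are local. They keep a mechanism near the inverted position after it has been placed there.

Random inputs can also stabilize. This is known for linear systems [4], [15] and for the linearized inverted pendulum [19]. Simons and Meerson [21] observed numerically that white noise can create a secondary peak of the stationary density at the upright position. Recently, Suttner and Ebenbauer [25] extended the averaging principle of [8] to ergodic random vibrations. Their estimates hold up to a time that diverges with the frequency, and they name stochastic controllability and stabilization as possible applications.

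This leaves open what a fixed random vibration can achieve in infinite time, and whether it can do more than a periodic one. In particular, can shaking make a hanging mechanism stand up by itself? Noise is known to overcome topological obstructions when it is combined with feedback. Elamvazhuthi [13] obtains global stabilization on compact manifolds by state feedback with state-dependent noise. Abdelgalil, Krstic, and Poveda [1] obtain global optimization guarantees from measurements of the objective. These results concern first-order systems whose control directions span the tangent space. A shaken mechanism has second-order dynamics, a single input, and no sensor.

We make three contributions.

1. For a compact family of damped mechanisms with compact configuration manifold, analytic metric, and analytic Morse height function, one random vibration of arbitrarily small displacement drives almost every initial state to a local maximum of the height (Theorem 1).
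2. If the forces are analytic and a rank condition holds, this can be achieved from every non-equilibrium state (Theorem 2).
3. The rank condition holds for all planar chains of point masses, which gives a global version of Acheson's theorem (Theorem 3).

The vibration is designed for the family. Its velocity and acceleration are bounded, but we do not estimate these bounds.

The proof combines two kinds of pulses. Four frequent pulses excite the modes along which the height has positive curvature and leave the other modes to the damping. Finitely many rare pulses carry the system to higher equilibria. To obtain the latter without a rank condition, we show that the minimal Hamiltonian realization of the system has finite volume below each energy level.

## 2. Motivation: Vibrating Mechanisms and Averaging

Let $\mathsf Q$ be a compact connected real-analytic manifold without boundary, of dimension $n\ge1$. Let $\nabla$ be the Levi-Civita connection of a metric $\langle\cdot,\cdot\rangle$. We consider

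$$\nabla_{\dot q}\dot q=Y_0(q)+R(q)\dot q+\ddot\xi(t)\,Y(q),\qquad Y:=\operatorname{grad}\varphi. \tag{1}$$

**Assumption 1.**

1. The metric and the function $\varphi$ are analytic, and all critical points of $\varphi$ are nondegenerate.
2. The vector field $Y_0$ is smooth and vanishes at the critical points of $\varphi$.
3. The bundle map $R$ is smooth, and $\langle Rv,v\rangle<0$ for $v\neq0$.

Data satisfying Assumption 1 are called a *mechanism*. By an *equilibrium* we mean a state $(e,0)$ with $e$ a critical point of $\varphi$. These states are at rest for every input.

**Example 1.** For a linkage on a base with downward displacement $\xi$, the function $\varphi$ is the total mass times the height of the center of mass. Gravity gives $Y_0=-gY$.

Put $W:=|Y|^2$. The averaged systems of [8], [25] contain the force $-\Lambda\langle Y:Y\rangle=-\Lambda\operatorname{grad}W$, where $\langle\cdot:\cdot\rangle$ is the symmetric product and $\Lambda\ge0$. In Example 1 the averaged potential is $g\varphi+\Lambda W$. Every local minimum of $\varphi$ remains a local minimum of this potential, so the hanging position stays stable. We will therefore have to modulate the vibration.

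From now on, fix $\varepsilon>0$ and a family $\mathcal M$ of mechanisms that is compact in the $C^\infty$ topology.

**Definition 1.** A *pulse* of duration $T>0$ is a smooth function $\xi\colon\mathbb R\to\mathbb R$ supported in $[0,T]$. It is *small* if $|\xi|<\varepsilon$. The time-$T$ map of (1) is denoted by $f_\xi$. A *random vibration* is a concatenation of independent, identically distributed pulses.

Each $f_\xi$ is a diffeomorphism of $T\mathsf Q$ that fixes the equilibria. As in [8], [25], put $U=\dot\xi$ and $p=\dot q-UY$. Then (1) becomes

$$\dot q=p+UY,\qquad \nabla_{\dot q}\,p=Y_0+R(p+UY)-U\nabla_pY-w\,\nabla_YY \tag{2}$$

with $w=U^2$. At both ends of a pulse, $p=\dot q$.

**Definition 2.** A *relaxed pulse* is a pair $(U,w)$ of piecewise continuous functions on $[0,T]$ with $w\ge U^2$, such that $\zeta(t):=\int_0^tU$ satisfies $|\zeta|<\varepsilon$ and $\zeta(T)=0$.

**Proposition 1.** *The time-$T$ map of (2) under a relaxed pulse is a limit of maps $f_\xi$ of small pulses. The convergence is in $C^1$ on compact sets and is uniform over $\mathcal M$.*

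*Proof.* Suppose first that $\zeta$ and $a:=\sqrt{2(w-U^2)}$ are smooth with compact support in $(0,T)$. Then $\xi_k:=\zeta+k^{-1}a\sin kt$ is a small pulse for large $k$. The pairs $(\dot\xi_k,\dot\xi_k^2)$ are bounded and converge weakly to $(U,w)$. In general, such a sequence is obtained by bounded $L^1$ approximation and a diagonal argument.

In natural charts, (2) and its variational equation are affine in $(U,w)$. Their solutions are equicontinuous, and weak convergence allows passage to the limit in the integral equations. This also applies along convergent sequences of mechanisms and initial states, which gives the uniformity. ∎

To *accelerate* a relaxed pulse with parameter $\tau>0$ means to replace it by $(\tau^{-1}U(t/\tau),\tau^{-2}w(t/\tau))$. This does not change the size of the displacement. In the *scaled variables* $(q,\tau p)$ and the time $t/\tau$, we recover (2) with $(Y_0,R)$ replaced by $(\tau^2Y_0,\tau R)$. For $\tau=0$, this system is Hamiltonian on $T\mathsf Q\cong T^*\mathsf Q$, with

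$$H=K+UJ+\tfrac12wW,\qquad K:=\tfrac12|p|^2,\qquad J:=\langle p,Y\rangle. \tag{3}$$

## 3. Steering Uphill Without a Rank Condition

In this section the mechanism is fixed, and $\Phi_t$ is the flow of $Y$. We use two consequences of analyticity. Let $X$ be an analytic vector field and $\mathcal F$ a vector space of analytic functions with $X\mathcal F\subset\mathcal F$. Comparison of Taylor series in time shows that the flow of $X$

- **(P1)** preserves the relation "$F(x)=F(x')$ for all $F\in\mathcal F$", and
- **(P2)** carries the spaces $\{dF(x):F\in\mathcal F\}$ onto each other.

### 3.1 Symmetric Products of Gradients

For functions on $\mathsf Q$, put $f*h:=\langle\operatorname{grad}f,\operatorname{grad}h\rangle$. Then $\langle\operatorname{grad}f:\operatorname{grad}h\rangle=\operatorname{grad}(f*h)$; see [10]. Let $\mathcal A$ be the linear span of all $*$-products of copies of $\varphi$, including $\varphi$ itself. Let $\mathcal A'$ be the span of the products with at least two factors. The space

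$$D_q:=\{\operatorname{grad}f(q):f\in\mathcal A\}$$

is thus spanned by $Y$ and its iterated symmetric products at $q$.

**Proposition 2.** *For every $q$, we have $D_q=\{\operatorname{grad}f(q):f\in\mathcal A'\}$.*

*Proof.* Denote the right-hand side by $D'_q$, and suppose that $Y(q)\notin D'_q$. The orbit of $q$ under the fields $\operatorname{grad}f$, $f\in\mathcal A$, is an immersed submanifold. On it, $D'$ is tangent and has constant rank by (P2). Hence the component of $Y$ orthogonal to $D'$ is a smooth vector field on the orbit.

Along its integral curve $c(s)$ through $q$, all functions in $\mathcal A'$ are constant and $\varphi$ is not. By (P1), $W(\Phi_tc(s))$ does not depend on $s$. Therefore

$$\lim_{t\to\infty}\varphi(\Phi_tc(s))=\varphi(c(s))+\int_0^\infty W(\Phi_tq)\,dt$$

takes an interval of values. This is impossible, because these limits are critical values of $\varphi$. ∎

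### 3.2 The Hamiltonian Limit

We recall the theorem of Bonnard [6]; see also [3, Chapter 8]. Consider an analytic control-affine system with complete vector fields on a connected manifold and controls in $[-1,1]^m$. Suppose that the Lie algebra rank condition holds everywhere and that the recurrent points of the drift are dense. Then piecewise constant controls steer any point to any other.

We apply this theorem to a minimal realization in the sense of [23], [11]. The main point is to prove recurrence on it.

**Proposition 3.** *Let $q_0\in\mathsf Q$ and $t\geq0$. There is a relaxed pulse under which (3) takes $(q_0,0)$ to a state $(q_1,0)$ with $f(q_1)=f(\Phi_tq_0)$ for all $f\in\mathcal A$.*

*Proof.* We may assume that $k:=\dim D_{q_0}\ge1$. By Proposition 2, there are $f_1,\dots,f_k\in\mathcal A'$ with independent gradients at $q_0$. Let $\Gamma:=(f_i*f_j)$ be their Gram matrix.

*The Poisson algebra.* We use the sign convention $\{f,K\}=\langle p,\operatorname{grad}f\rangle=:f^\sharp$, so that $\{f,h^\sharp\}=f*h$. Let $\mathcal P$ be the Lie algebra generated by $K$ and $\varphi$. It is spanned by homogeneous polynomials in $p$, and it contains $f$ and $f^\sharp$ for all $f\in\mathcal A$.

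Call a polynomial of degree $j$ *good* if $j$ successive brackets with elements of $\mathcal A$ always turn it into an element of $\mathcal A$. Both generators are good. Let $F$ and $G$ be good, of degrees $j$ and $l$. By the Jacobi identity, $j+l-1$ such brackets turn $\{F,G\}$ into a sum of brackets between good polynomials of degrees $0$ and $1$. Thus $\{F,G\}$ is good. Since $\{f,\cdot\}$ is the fiber derivative along $\operatorname{grad}f$, we obtain

$$F(\cdot,\operatorname{grad}f)\in\mathcal A\qquad\text{for all }F\in\mathcal P,\ f\in\mathcal A. \tag{4}$$

In particular, $\mathcal A$ is the degree-zero part of $\mathcal P$.

Let $\mathcal I$ be the span of $W$ and of all iterated brackets of $K,J,W$ in which $W$ occurs. The derivation $\{\varphi,\cdot\}$ maps $K\mapsto J\mapsto W\mapsto0$, so $\mathcal I$ is an ideal of $\mathcal P$. By induction on the number of factors, it contains $f$ and $f^\sharp$ for all $f\in\mathcal A'$.

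*The reduced phase space.* Write $X_F$ for the Hamiltonian field of $F$. Let $\mathsf O$ be the orbit of $x_0=(q_0,0)$ under $X_K$ and $X_\varphi$. By the analytic orbit theorem [3, Chapter 5], $\mathsf O$ is a connected immersed analytic submanifold with tangent spaces $\{X_F(x):F\in\mathcal P\}$, and it is invariant under all these fields.

By (P2), the form $(F,G)\mapsto\{F,G\}(x)$ on $\mathcal P$ has constant rank on $\mathsf O$. At $x_0$, only degrees $0$ and $1$ pair nontrivially, so the rank is $2k$. This is also the rank of the family of differentials $dF|_{T_x\mathsf O}$.

Let $\mathsf N$ be obtained from $\mathsf O$ by identifying points at which all $F\in\mathcal P$ agree. Near $x\in\mathsf O$, choose $F_1,\dots,F_{2k}\in\mathcal P$ with invertible bracket matrix. Locally on $\mathsf O$, every $F\in\mathcal P$ is a function of these, and $s\mapsto\exp(\sum s_iX_{F_i})x$ is a slice transversal to their level sets. By (P1), the induced map into $\mathsf N$ depends only on the class of $x$. These maps are therefore charts in which $\mathsf O\to\mathsf N$ is a submersion. The functions in $\mathcal P$ separate the points of $\mathsf N$. Thus $\mathsf N$ is a connected analytic manifold of dimension $2k$. The bracket descends to a symplectic structure, and the Hamiltonian flows descend with it.

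*Finite volume.* We claim that $\{K\le E\}\subset\mathsf N$ has finite Liouville volume for every $E$. The set $\mathsf N'=\{\det\Gamma\neq0\}$ has full measure by analyticity. On it, $y_i=f_i$ and $\eta_i=f_i^\sharp$ are local coordinates. Since $\{y_i,y_j\}=0$ and $\{y_i,\eta_j\}=\Gamma_{ij}$, the Liouville measure is $dy\,d\eta/\det\Gamma$.

Starting at $x_0$, follow the flow of a linear combination of the $f_i^\sharp$, and then that of a linear combination of the $f_i$. The resulting states fill a neighborhood of the class of $x_0$, and their momenta are combinations of the $\operatorname{grad}f_i$. Hence

$$2K\det\Gamma=\eta^\top(\operatorname{adj}\Gamma)\,\eta$$

holds on an open set, and therefore on all of $\mathsf N$. The number $\eta^\top\Gamma^{-1}\eta$ is the squared length of the projection of $p$ onto the span of the $\operatorname{grad}f_i$. It follows that

$$p=\sum_i(\Gamma^{-1}\eta)_i\operatorname{grad}f_i(q)$$

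for every $(q,p)\in\mathsf O$ over $\mathsf N'$. By (4), a point of $\mathsf N'$ is thus determined by $\eta$ and the values $f(q)$, $f\in\mathcal A$. Moreover, $q$ lies in $\mathsf Q_k:=\{\dim D_q\le k\}$, because the rank of the bracket is at least $2\dim D_q$.

The analytic functions on a compact analytic manifold form a Noetherian ring [14]. Applied to $\mathsf Q$, this shows that $\mathsf Q_k$ is defined by finitely many equations. Applied to $\mathsf Q\times\mathsf Q$, it gives a map $\pi\colon\mathsf Q\to\mathbb R^m$, with components in $\mathcal A$, whose level sets are the joint level sets of $\mathcal A$.

The differential of $\pi$ has rank at most $k$ on $\mathsf Q_k$, so the subanalytic set $\pi(\mathsf Q_k)$ has dimension at most $k$. By definable choice [12], there is a subanalytic set $\Sigma\subset\mathsf Q_k$ that $\pi$ maps bijectively onto $\pi(\mathsf Q_k)$. As a relatively compact subanalytic set of dimension at most $k$, it has finite Hausdorff measure $\mathcal H^k(\Sigma)$.

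We have obtained an injection $\mathsf N'\to\Sigma\times\mathbb R^k$ that preserves $y$, $\eta$, and $\Gamma$. The ellipsoid $\eta^\top\Gamma^{-1}\eta\le2E$ has volume $c_kE^{k/2}\sqrt{\det\Gamma}$, and the Jacobian of $y|_\Sigma$ is at most $\sqrt{\det\Gamma}$. The area formula gives

$$\operatorname{vol}\{K\le E\}\le c_kE^{k/2}\int_{\mathbb R^k}\ \sum_{\substack{q\in\Sigma,\ y(q)=y\\ \det\Gamma(q)\ne0}}\frac{dy}{\sqrt{\det\Gamma(q)}}\le c_kE^{k/2}\,\mathcal H^k(\Sigma).$$

*Controllability.* On $\mathsf N\times(-\varepsilon,\varepsilon)$, consider (3) together with

$$\dot\zeta=U=u_1(1-\zeta^2/\varepsilon^2),\qquad w=2+u_2,\qquad |u_1|,|u_2|\le1.$$

The vector fields are complete, and $w\ge U^2$. The drift is $X_{K+W}$. Its recurrent points are dense by the volume bound and Poincaré's theorem.

At each point, the iterated brackets span a space that contains $X_J+\partial_\zeta$ and all $X_F$ with $F\in\mathcal I$. The latter fields span $T\mathsf N$ at the class of $x_0$, since $y_i,\eta_i\in\mathcal I$. By (P2), they span it everywhere. So Bonnard's theorem applies.

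The flow of $X_J$ shows that $(\Phi_tq_0,0)\in\mathsf O$. Steer from the class of $x_0$ to the class of this state, with $\zeta=0$ at both ends. The trajectory in $T\mathsf Q$ ends with $K=0$ and with the required values of all $f\in\mathcal A$. ∎

### 3.3 The Damped System

**Proposition 4.** *Let a neighborhood $V_e$ of each equilibrium $(e,0)$ be given. For every state $(q,v)$, there are a small pulse $\xi$ and a critical point $e$ such that $\varphi(e)\ge\varphi(q)$ and $f_\xi(q,v)\in V_e$.*

*Proof.* Consider first the accelerated input $(U,w)=(0,1)$, which we call the *trap*. Put $Z=\nabla_YY$. Near a critical point $e$, both $|Z|$ and $|Y|$ are comparable to the distance from $e$, and $|Y_0|\le C|Z|$. Choose $a>0$ small. In the scaled variables, for all sufficiently small $\tau>0$,

$$\frac d{dt}\Big(K+\tfrac12W+a\tau\langle p,Z\rangle\Big)\le-c\,\tau\,(|p|^2+|Z|^2)$$

on a neighborhood of $(e,0)$, where the neighborhood and $c>0$ are independent of $\tau$. Thus $(e,0)$ attracts an open neighborhood $V'_e$ that is also independent of $\tau$ in these variables.

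Apply Proposition 3 with $q_0=q$. As $t\to\infty$, we have $W(q_1)\to0$, and $\varphi(q_1)$ tends to a critical value that is at least $\varphi(q)$. For large $t$, the state $(q_1,0)$ therefore lies in some $V'_e$ with $\varphi(e)\ge\varphi(q)$.

Accelerate this relaxed pulse. The scaled initial state is $(q,\tau v)$, so for small $\tau$ the damped trajectory also ends in $V'_e$. Then apply the trap until the state lies in the interior of $V_e$. Proposition 1 completes the proof. ∎

## 4. Four Pulses That Detect the Sign of the Hessian

The pairs consisting of a mechanism in $\mathcal M$ and one of its critical points $e$ form a compact set. All constants in this section are uniform over this set.

Let $B=\nabla Y(e)$ be the Hessian of $\varphi$. Choose $b\ge1$ such that every eigenvalue $\beta$ of every $B$ lies in $I_b:=\{1/b\le|\beta|\le b\}$. With normal coordinates $x$ at $e$, we use the chart

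$$z=Bx+i\tau\dot x\in T_e\mathsf Q\otimes\mathbb C,$$

and regard its target as a real Euclidean space of dimension $d=2n$. Let $z_\pm$ be the components of $z$ in the positive and negative spectral subspaces of $B$, and put

$$\Psi(z):=|z_+|^2-A|z_-|^2,\qquad A:=2b^2.$$

For an invertible real-linear map $M$ and a complete flag $\mathcal E=(E_1\subset\dots\subset E_d)$, put

$$\Delta(M,\mathcal E):=\sum_{k=1}^d\log|\det(M|_{E_k})|,$$

where the determinants measure $k$-dimensional volume. Then

$$\Delta(M'M,\mathcal E)=\Delta(M',M\mathcal E)+\Delta(M,\mathcal E),\qquad \Delta(M,\mathcal E)\le\tfrac{d(d+1)}2\log\|M\|. \tag{5}$$

**Proposition 5.** *There are $\tau,r_0>0$, $c\in(0,1]$, and four small pulses whose linearizations $M_0,\dots,M_3$ at any equilibrium $(e,0)$ have norm less than $3/2$ in the chart $z$, such that the following hold.*

1. *$\frac14\sum_j\Psi(M_jz)\ge\Psi(z)+2c|z|^2$ for all $z$.*
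2. *If $e$ is not a local maximum, then $\frac14\sum_j\Delta(M_j,\mathcal E)\ge2c$ for every flag $\mathcal E$.*
3. *Every state with $0<|z|\le r_0$ and $\Psi(z)\ge0$ is taken by some small pulse to a configuration at which $\varphi>\varphi(e)$.*

We choose the pulses through their first-order Fourier response, as in selective excitation in magnetic resonance [20]. Modulating $U$ and $w$ together gives a complex signal, which can distinguish $\beta$ from $-\beta$.

*Proof. Construction.* Let $a=a_1+ia_2$ be a small smooth function of $\theta\in[0,1]$ with integral zero. Define a relaxed pulse by

$$dt=(1+a_2)\,d\theta,\qquad U=\frac{a_1}{1+a_2},\qquad w=\frac{1-a_2}{1+a_2}.$$

Here $w\ge U^2$ is equivalent to $|a|\le1$, and $\zeta=\int a_1\,d\theta$. After acceleration, the linearization of (2) in the variable $z=Bx+i\tau p$ is

$$\frac{dz}{d\theta}=-iBz+aB\bar z+i\tau R(e)\operatorname{Im}z+O(\tau|a|+\tau^2)|z|. \tag{6}$$

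Let $0<\delta\le1/4$. There is $\alpha\in C_c^\infty((0,1),\mathbb C)$ for which

$$h(\beta):=\beta\int_0^1\alpha'(\theta)e^{2i\beta\theta}d\theta=-2i\beta^2\int_0^1\alpha(\theta)e^{2i\beta\theta}d\theta$$

is within $\delta$ of the indicator function of $(0,\infty)$ on $I_b$. Indeed, suppose that a complex measure $\mu$ on $I_b$ annihilates all such functions. Then the entire function $\int\beta^2e^{2i\beta\theta}d\mu(\beta)$ vanishes on $(0,1)$, so $\mu=0$. Density follows from the Hahn–Banach theorem.

For small $s>0$, take $a=i^js\alpha'$ for $j=0,\dots,3$, and $\tau=\delta s^2$. Below, constants in $O(\cdot)$ may depend on $\delta$, while $C$ and $\kappa$ do not.

Omit the terms with $\tau$ from (6) for the moment. On the eigenspace of $\beta$, the time-one map then has the form $z\mapsto\lambda z+i^j\nu\bar z$, with $|\lambda|^2-|\nu|^2=1$ and $|\nu|=s|h(\beta)|+O(s^2)$. The substitution $z\mapsto e^{i\pi j/4}z$ shows that $\lambda$ and $\nu$ do not depend on $j$. Hence the map is $\Omega e^{S_j}$, where $\Omega$ is a unitary function of $B$ and

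$$S_jz=i^j\gamma(B)\bar z,\qquad|\gamma(\beta)|=s|h(\beta)|+O(s^2).$$

The $S_j$ are symmetric, and $\Omega$ preserves $\Psi$. With the omitted terms restored, variation of constants gives

$$M_j=\Omega e^{S_j}\big(I+\delta s^2\bar R+O(s^3)\big),\qquad \bar Rz:=\int_0^1e^{iB\theta}\,iR(e)\operatorname{Im}(e^{-iB\theta}z)\,d\theta.$$

For $z\ne0$, the function $p_\theta=\operatorname{Im}(e^{-iB\theta}z)$ does not vanish identically. By compactness, there is $\kappa>0$ with

$$\langle\bar Rz,z\rangle=\int_0^1\langle R(e)p_\theta,p_\theta\rangle\,d\theta\le-\kappa|z|^2.$$

*Statement 1.* On average over $j$, the map $e^{S_j}$ multiplies the squared norm of the $\beta$-component by $\cosh2|\gamma(\beta)|$. Therefore $\frac14\sum_j\Psi(M_jz)-\Psi(z)$ is at least

$$s^2\Big[|z_+|^2-2A\delta^2|z|^2+2\delta\big\langle\bar Rz,(A+1)z_+-Az\big\rangle\Big]-O(s^3)|z|^2.$$

Completing the square in $z_+$ bounds the bracket below by $(2A\kappa\delta-C\delta^2)|z|^2$.

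*Statement 2.* Let $P_k$ be the orthogonal projection onto $E_k$. For symmetric $S$, expansion of $\frac12\log\det(P_ke^{2S}|_{E_k})$ gives

$$\Delta(e^S,\mathcal E)=\sum_k\Big(\operatorname{tr}(P_kS)+\|(I-P_k)SP_k\|_{\rm HS}^2\Big)+O(\|S\|^3).$$

The linear terms cancel on average, because $S_{j+2}=-S_j$. The sum of the quadratic terms is at least $\frac12\|S^{\rm o}\|^2$, where $S^{\rm o}$ is the off-diagonal part of $S$ in an orthonormal basis adapted to $\mathcal E$.

Put $\sigma=\|S_0\|=\|S_1\|$. We have $[S_1,S_0]=2i|\gamma|^2(B)$. Since diagonal matrices commute,

$$2\sigma^2=\|[S_1,S_0]\|\le2\sigma\big(\|S_0^{\rm o}\|+\|S_1^{\rm o}\|\big).$$

The average of the quadratic terms is thus at least $\sigma^2/8$. If $B$ has a positive eigenvalue, then $\sigma\ge s/2$ for small $s$, and

$$\tfrac14\sum_j\Delta(M_j,\mathcal E)\ge s^2/32-C\delta s^2-O(s^3).$$

Choose $\delta$ small and then $s$ small. This gives statements 1 and 2 and the norm bound for the relaxed pulses. By Proposition 1, they hold for small pulses after $c$ is decreased.

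*Statement 3.* We have $\varphi-\varphi(e)=\frac12\langle B^{-1}\operatorname{Re}z,\operatorname{Re}z\rangle+O(|z|^3)$. Along $e^{-iB\theta}z$, the mean of this quadratic form over $[0,\Theta]$ tends uniformly to $\frac14\langle B^{-1}z,z\rangle$ as $\Theta\to\infty$. If $\Psi(z)\ge0$, this limit is at least

$$\tfrac14\big(|z_+|^2/b-b|z_-|^2\big)\ge|z|^2/(16b).$$

Fix $\Theta$ large, depending only on $b$. For $\theta\le\Theta$, the trap takes $z$ to $e^{-iB\theta}z$ up to an error of at most $C(\tau|z|+|z|^2)$. If $s$ and $r_0$ are small enough, then $\varphi>\varphi(e)$ at some positive time. Proposition 1 again provides a small pulse. ∎

## 5. Almost Sure Convergence

### 5.1 Almost Every Initial State

We will exclude saddles by showing that convergence to them requires exponential growth of derivatives, and that this happens only on a null set. The second step is Yomdin's reparametrization argument [26] for curves. Its use to bound Lyapunov exponents on sets of positive measure follows Burguet [9]. We include the short proof.

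**Proposition 6.** *Let $f_1,f_2,\dots$ be smooth maps on a common neighborhood of $0\in\mathbb R^d$ that fix $0$ and are bounded in $C^\ell$ for every $\ell$. Put $F_k=f_k\circ\dots\circ f_1$. For every $\chi>0$ there is $\delta>0$, depending only on $\chi$, the neighborhood, and these bounds, such that*

$$\liminf_{k\to\infty}\tfrac1k\log\|DF_k(z)\|\le\chi$$

*for almost every $z$ in $S:=\{z:|F_k(z)|\le\delta\text{ for all }k\ge0\}$.*

*Proof.* Choose $L>\max(1,\sup_k\|Df_k(0)\|)$ and integers $\ell\ge2$, $m\ge1$. Rescale space by $1/\delta$. For small $\delta$, every composition $G$ of $m$ consecutive maps has all derivatives of orders $1,\dots,\ell$ bounded by $L^m$ on the ball of radius $3$.

Call a curve $\gamma$ on $[0,1]$ *tame* if $|\gamma|\le3$ and $|\gamma^{(\ell)}|\le1$. Its intermediate derivatives are then bounded by a constant $C_\ell$. Hence $|(G\circ\gamma)^{(\ell)}|\le C_\ell L^m$, after enlarging $C_\ell$.

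Cut $[0,1]$ into $\lceil(C_\ell L^m)^{1/\ell}\rceil$ equal parts and reparametrize each affinely. On each part, $G\circ\gamma$ has $\ell$th derivative at most $1$, so it is within distance $1$ of a polynomial $P$ of degree less than $\ell$. The set $\{|P|\le2\}$ consists of at most $2\ell$ intervals and contains $\{|G\circ\gamma|\le1\}$. On each of these intervals, $G\circ\gamma$ is tame after affine reparametrization.

A chord of the unit ball is tame. By induction, its intersection with the rescaled set $S$ is covered by at most $(C_\ell'L^{m/\ell})^k$ intervals whose images under $F_{mk}$ are tame, and hence have bounded length. Integration over chords parallel to the axes gives

$$\int_S\|DF_{mk}\|\le C\,(C_\ell'L^{m/\ell})^k.$$

By the Borel–Cantelli lemma, the lower limit is almost everywhere at most $m^{-1}\log C_\ell'+\ell^{-1}\log L$. Choose $\ell$ and then $m$ large. ∎

**Theorem 1.** *Let $\mathcal M$ be a $C^\infty$-compact family of mechanisms on $\mathsf Q$ that satisfy Assumption 1, and let $\varepsilon>0$. There is a random vibration $\xi$, drawn from finitely many pulses and satisfying $|\xi|<\varepsilon$, such that the following hold for every mechanism in $\mathcal M$.*

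1. *From every initial state, the solution of (1) converges almost surely to an equilibrium $(e,0)$.*
2. *From Lebesgue-almost every initial state, the limit $e$ is almost surely a local maximum of $\varphi$.*
3. *Every equilibrium at a local maximum is stable in probability. Convergence to it is almost surely exponential, with a rate that is uniform over $\mathcal M$.*

*Proof. Choice of the pulses.* We call the four pulses of Proposition 5 *frequent* and denote their maps by $f_0,\dots,f_3$. Choose $r\le r_0/2$ so small that the charts $z$ are valid for $|z|\le2r$ and that, for $|z|\le r$,

$$|f_j(z)|\le\tfrac74|z|,\qquad\tfrac14\sum_j\Psi(f_j(z))\ge\Psi(z)+c|z|^2.$$

Define $\rho>0$ by $A\rho^2=cr^2/20$. In the chart at $e$, put

$$V_e:=\{|z|<\rho\},\qquad C_e:=\{r\le|z|\le2r,\ \Psi(z)\ge0\}.$$

Because of the damping, any finite set of pulses satisfies a common estimate $|\dot q(T)|\le\lambda_0|\dot q(0)|+C$ with $\lambda_0<1$. Hence there is a compact set $\mathsf L\subset T\mathsf Q$ such that every bounded set is mapped into $\mathsf L$ by all sufficiently long runs of frequent pulses.

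There is a finite set of small pulses, which we call *rare*, such that for every mechanism in $\mathcal M$:

- **(a)** each state in $\mathsf L$ is mapped by a rare pulse into some $V_e$;
- **(b)** each state in $C_e$ is mapped by a rare pulse into some $V_{e'}$ with $\varphi(e')>\varphi(e)$.

For one mechanism and one state, a suitable pulse exists by Proposition 4, preceded in case (b) by statement 3 of Proposition 5. The same pulse works for nearby mechanisms and states. Compactness gives a finite set.

Give each frequent pulse probability $(1-\eta)/4$, and divide the probability $\eta>0$ equally among the rare pulses. Let $x_k$ be the state after $k$ pulses. Near a given equilibrium, write $|x|$ for $|z(x)|$, with $|x|=\infty$ outside the chart. Let $\hat\Psi$ be equal to $\Psi$ on $\{|x|\le2r\}$ and to zero elsewhere.

The maps $f$ of the rare pulses fix the equilibria, so $\min(|f(x)|,2r)\le C|x|$ for $|x|\le r$. If $\eta$ is sufficiently small, then for $|x_0|\le r$,

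$$\mathbb E\,\hat\Psi(x_1)\ge\Psi(x_0)+\tfrac c2|x_0|^2,\qquad\mathbb P(|x_1|\ge r)\le5|x_0|^2/r^2. \tag{7}$$

The second estimate is Markov's inequality for $\min(|x_1|,2r)^2$. For small $\eta$, the random linearization $M$ at an equilibrium that is not a local maximum also satisfies

$$\mathbb E\,\Delta(M,\mathcal E)\ge c\qquad\text{for every flag }\mathcal E. \tag{8}$$

*Statement 1.* Start in $V_e$, and let $T$ be the first $k$ with $|x_k|\ge r$. By (7),

$$\mathbb E\,\hat\Psi(x_{T\wedge k})\ge-A\rho^2+\frac c2\,\mathbb E\sum_{l<T\wedge k}|x_l|^2.$$

Since $\hat\Psi$ is bounded, $x_k\to(e,0)$ almost surely on $\{T=\infty\}$. Letting $k\to\infty$ and using the second part of (7), we find

$$4r^2\,\mathbb P(T<\infty,\ x_T\in C_e)\ge-\frac{cr^2}{20}+\frac{cr^2}{10}\,\mathbb P(T<\infty).$$

Thus, with probability at least $c/80$, the chain either converges to $(e,0)$ or enters $C_e$.

Let $u(x)$ be the probability of convergence to some equilibrium from $x$. By (b) and downward induction over the critical values, $u$ has a positive lower bound on the sets $V_e$. By (a), it has one on $\mathsf L$, and hence on every bounded set. Every trajectory is bounded, so $\inf_ku(x_k)>0$. By Lévy's zero–one law, $u(x_k)$ tends to the indicator of the convergence event. This event therefore has probability one. This last step is the classical combination of recurrence and local stability; compare [17].

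During a pulse, the distance from a nearby equilibrium grows by at most a fixed factor. The conclusions about the chain therefore carry over to continuous time.

*Statement 2.* Suppose that $e$ is not a local maximum. Fix $x_0$, let $F_k$ be the map of the first $k$ pulses, and transport a flag along the trajectory by $DF_k(x_0)$. Let $\mathcal E_k$ be this flag in the chart at $e$ if $|x_k|<r$, and a fixed flag otherwise. Let $M^{(k)}$ be the linearization at $(e,0)$ of the next pulse.

The variables $\Delta(M^{(k)},\mathcal E_k)$ are bounded, and their conditional means are at least $c$ by (8). By the strong law for martingales, their averages have lower limit at least $c$. On the event $x_k\to(e,0)$, the derivative of the next pulse at $x_k$ differs from $M^{(k)}$ by $o(1)$. By (5), almost surely on this event,

$$\liminf_{k\to\infty}\tfrac1k\log\|DF_k(x_0)\|\ge c/d^2. \tag{9}$$

Now fix the sequence of pulses instead, and apply Proposition 6 to each of its tails with $\chi<c/d^2$. A trajectory that converges to $(e,0)$ eventually stays in the $\delta$-ball. Since the $F_k$ are diffeomorphisms, the initial states that converge to $(e,0)$ and satisfy (9) form a null set. By Fubini's theorem, almost every initial state converges to $(e,0)$ with probability zero.

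*Statement 3.* At a local maximum, $\Psi=-A|z|^2$. Put $\lambda=1-c/(2A)$. By (7), for any starting point with $|x_0|<r$, the sequence $\lambda^{-k}|x_k|^2\,1_{\{T>k\}}$ is a nonnegative supermartingale. It is therefore almost surely bounded. Every trajectory converging to $(e,0)$ eventually stays in $\{|x|<r\}$, so the Markov property gives exponential convergence.

The second part of (7) also gives $\mathbb P(T<\infty)\le5r^{-2}(1-\lambda)^{-1}|x_0|^2$. Together with the maximal inequality, this proves stability in probability. ∎

**Remark 1.** The velocity $\dot\xi$ is bounded, has mean zero, and has time averages by the law of large numbers. It is thus an input of the kind considered in [25], but it is used at one fixed speed.

### 5.2 Every Initial State

**Assumption 2.** The data $Y_0$ and $R$ are analytic, and $D_q=T_q\mathsf Q$ at every non-critical point $q$ of $\varphi$.

**Theorem 2.** *In the setting of Theorem 1, there is a random vibration with $|\xi|<\varepsilon$ and bounded derivatives of all orders, drawn from an infinite set of pulses, for which statements 1–3 hold and which has the following further property. For every mechanism in $\mathcal M$ that satisfies Assumption 2, and from every initial state that is not an equilibrium, the solution converges almost surely to a local maximum of $\varphi$.*

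*Proof.* Take one of the pulses from Theorem 1, of duration $T$. Let $\mathcal X$ be the Banach space of $C^1$ functions on $[0,T]$ that vanish with their first derivative at both ends. Choose pulses $\psi_1,\psi_2,\dots$ with dense span in $\mathcal X$ and $\|\psi_l\|_{C^l}\le2^{-l}$. Each time the pulse is drawn, add $\delta\sum_la_l\psi_l$ to it, with new independent coefficients $a_l$ that are uniform on $[-1,1]$. Do this for each of the finitely many pulses.

By (2), the perturbed maps are locally bounded in every $C^\ell$, and they are $C^1$-close to the original maps when $\delta$ is small. They still fix the equilibria. We may choose $\mathsf L$ and $\eta$ above with a margin. Then smallness, the absorbing property of $\mathsf L$, (a), (b), (7), and (8) persist, and the proof of Theorem 1 applies. It remains to show that, under Assumption 2, $x_1$ has an absolutely continuous law whenever $x_0$ is not an equilibrium.

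By (2), the endpoint map $E(\xi)=f_\xi(x_0)$ is analytic on $\mathcal X$. We claim that it is a submersion somewhere. Regard (1) as a system on $\mathsf Q\times\mathbb R$, with configuration $(q,\xi)$, input $\ddot\xi$, and control field $(Y,1)$. The strong accessibility algebra contains the vertical lifts of this field and of its iterated symmetric products, as well as their brackets with the drift [18]. Neither $Y_0$ nor $R$ contributes to the double brackets that produce the symmetric products.

These products span the fields $(\operatorname{grad}f,0)$ with $f\in\mathcal A'$. By Proposition 2 and Assumption 2, the algebra has full rank wherever $q$ is not critical. A non-equilibrium trajectory reaches such a state in arbitrarily short time. By strong accessibility [24], there is an input on $[0,T/2]$ at which the extended endpoint map is a submersion. This is an open condition in $L^1$, so the input can be taken smooth with compact support. Continue it on $[T/2,T]$ so that $\xi$ returns to rest at zero. The result is a pulse, not necessarily small, at which $E$ is a submersion.

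Hence some $d\times d$ Jacobian determinant $G$ of $E$, taken in finitely many directions $\psi_l$, is a nonzero analytic function on $\mathcal X$. At each zero of $G$, some iterated derivative $G'$ in the directions $\psi_1,\psi_2,\dots$ vanishes while $\partial_{\psi_l}G'\ne0$ for some $l$. For fixed $G'$ and $l$, this condition holds at only countably many points of each line parallel to $\psi_l$. Thus $G\ne0$ almost surely.

Conditioning on all coefficients other than those that define $G$ shows that $x_1$ has an absolutely continuous law. Statement 2 and the Markov property finish the proof. ∎

**Remark 2.** No periodic input, and no locally Lipschitz time-periodic feedback, can make one equilibrium asymptotically stable with a basin that contains all non-equilibrium states. The obstruction is that of [5]. The flow would deform each compact subset of the basin into a small ball. The graph of a vector field that is nonzero at the critical points would be such a subset. Then $\mathsf Q$ would be contractible, which a closed manifold of positive dimension is not.

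## 6. Example: A Chain of Pendulums

Consider a planar chain of $N$ point masses $m_i>0$ on massless rods of lengths $\ell_i>0$. Let $\theta_i$ be the angle between rod $i$ and the upward vertical, and put $\bar m_i=m_i+\dots+m_N$. On the torus $\mathsf Q=\mathbb T^N$, the metric coefficients and the height function are

$$\bar m_{\max(i,k)}\,\ell_i\ell_k\cos(\theta_i-\theta_k),\qquad\varphi=\sum_i\bar m_i\ell_i\cos\theta_i.$$

There are $2^N$ critical points, all nondegenerate. The only local maximum is the upright chain.

**Proposition 7.** *For all $N$ and all masses and lengths, $D_q=T_q\mathsf Q$ at every non-critical configuration $q$.*

*Proof.* We use induction on $N$. The case $N=1$ is immediate, so let $N\ge2$.

*The function $W$.* Put $\psi_i=\theta_i-\theta_{i-1}$, with $\theta_0=0$, and $c_i=\cos\psi_i$. In $(\mathbb R^2)^N$ with the mass metric, $Y$ is the tangential part of the unit vertical translation. The gradients of the rod lengths have a tridiagonal Gram matrix, with diagonal entries $1/m_i+1/m_{i-1}$ and adjacent entries $-c_{i+1}/m_i$, where $1/m_0:=0$. The translation changes only the first length, at rate $c_1$. Schur complements give

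$$W=\bar m_1-c_1^2\mu_1,\qquad\frac1{\mu_i}=\frac1{m_i}+\frac1{m_{i-1}}-\frac{c_{i+1}^2\mu_{i+1}}{m_i^2}>0,$$

where the last term is absent for $i=N$. By the chain rule,

$$\partial W/\partial\psi_i=P_i\,c_1^2\cdots c_{i-1}^2\,c_i\sin\psi_i,\qquad P_i>0. \tag{10}$$

Apart from the critical points of $\varphi$, the critical set of $W$ thus consists of the sets

$$\mathsf T_j=\{\sin\psi_1=\dots=\sin\psi_{j-1}=c_j=0\}.$$

On $\mathsf T_j$, the Hessian of $W$ is $\sum_{i<j}P_i\,d\psi_i^2-P_j\,d\psi_j^2$.

*An extremal singular point.* The set $\mathsf Z=\{\dim D_q<N\}$ is compact. By (P2), it is invariant under the gradient flows of $\mathcal A$. Suppose that it contains a non-critical point.

A maximizer of $W+\delta\varphi$ on $\mathsf Z$ is a critical point of this function on $\mathsf Q$. Let $q_*$ be a limit of such maximizers as $\delta\to0$. Then $q_*$ maximizes $W$ on $\mathsf Z$ and lies in some $\mathsf T_j$. Along the sequence, (10) gives $c_j=O(\delta)$, and hence $\partial W/\partial\psi_i=O(\delta^2)$ for $i>j$. It follows that $\partial\varphi/\partial\psi_i(q_*)=0$ for $i>j$. So at $q_*$, rod $j$ is horizontal and all other rods are vertical. In particular, $\partial_{\theta_j}$ is orthogonal to the other $\partial_{\theta_i}$, and $Y$ is a nonzero multiple of it.

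The Hessian operator $H$ of $W$ at $q_*$ preserves $D_{q_*}$, since $H\operatorname{grad}f=\operatorname{grad}(W*f)$ there. By maximality, it is negative semidefinite on $D_{q_*}$. As $H$ has only one negative eigenvalue, $HD_{q_*}$ has dimension at most one.

This space contains $HY$, which is a nonzero multiple of $\nu=\operatorname{grad}\psi_j$. Hence $H\nu$ is parallel to $\nu$, which forces $d\psi_i(\nu)=0$ for all $i<j$. If $j\ge2$, summation gives $0=d\theta_{j-1}(\nu)=-|d\theta_{j-1}|^2$, which is false. Therefore $j=1$.

*Restriction to $\mathsf T_1$.* Let $\mathcal A^+$ be the set of analytic functions whose gradient lies in $D$ everywhere. By (P2), $f*h\in\mathcal A^+$ for $f\in\mathcal A$ and $h\in\mathcal A^+$. Given $h,h'\in\mathcal A^+$ and a point $q$, choose $f,f'\in\mathcal A$ with the same differentials as $h,h'$ at $q$. The differential of $(h-f)*(h'-f')$ vanishes at $q$. It follows that $\mathcal A^+$ is closed under $*$.

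The function $s=c_1\sqrt{\mu_1}$ has $\mathsf T_1$ as a regular zero set, and it belongs to $\mathcal A^+$. Off $\mathsf T_1$, this follows from $s^2=\bar m_1-W$. On $\mathsf T_1$, the field $Y$ is the vertical translation, so $Ys\neq0$, and $\operatorname{grad}(W*\varphi)=-2(Ys)\operatorname{grad}s$. For $h,h'\in\mathcal A^+$, the function

$$h*h'-\frac{(h*s)(h'*s)}{s*s+s^2}$$

therefore belongs to $\mathcal A^+$. Its restriction to $\mathsf T_1$ is the $*$-product of the restrictions of $h$ and $h'$ for the induced metric.

Each component of $\mathsf T_1$, with the restriction of $\varphi$, is a chain of $N-1$ rods. By the induction hypothesis, and since $\operatorname{grad}s\in D$, the set $\mathsf Z\cap\mathsf T_1$ is finite. The orbit of $q_*$ under the gradient flows of $\mathcal A$ lies in $\mathsf Z$ and is transversal to $\mathsf T_1$, so it is one-dimensional. Consequently, $dW=\lambda\,d\varphi$ along the integral curve of $Y$ through $q_*$, for some function $\lambda$.

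*A contradiction of signs.* By reflection, assume that $\theta_1=\pi/2$ at $q_*$, and parametrize the curve by $t=\cos\theta_1$. Then $\sin\theta_i=O(t^2)$ for $i\ge2$. The $\psi_1$-component of $dW=\lambda\,d\varphi$ gives

$$\lambda=-\frac{2m_1}{\bar m_1\ell_1}\,t+O(t^2).$$

Let $y_i$ be the horizontal coordinate of mass $i$. Among the length constraints, only that of rod 2 contributes to the derivative of $\sum_{i\ge2}m_iy_i$ along $Y$. This derivative is thus a smooth multiple of $\sin\theta_2$, and the sum is constant up to $O(t^3)$. Since $y_1=\ell_1\sqrt{1-t^2}$,

$$\frac{\partial\varphi}{\partial\psi_2}=-\sum_{i\ge2}m_i(y_i-y_1)=-\tfrac12\bar m_2\ell_1t^2+O(t^3).$$

Hence $\lambda\,\partial\varphi/\partial\psi_2=(m_1\bar m_2/\bar m_1)\,t^3+O(t^4)$. But (10) gives $\partial W/\partial\psi_2=-P_2(q_*)\,t^3+O(t^4)$. The signs differ, so $\mathsf Z$ contains no non-critical point. ∎

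Theorem 2 and Proposition 7 give the following result.

**Theorem 3.** *Fix $N\ge1$, the gravitational acceleration, $\varepsilon>0$, and compact ranges of positive masses, rod lengths, and viscous friction coefficients in the $N$ joints. There is one random vertical vibration of the pivot, with displacement less than $\varepsilon$ and bounded acceleration, that has the following property for every planar chain in these ranges. The upright position is stable in probability, and the chain converges to it almost surely and exponentially from every initial state except the other $2^N-1$ equilibria.*

For a chain of point masses with damped spherical joints, the height is again an analytic Morse function, now on $(\mathbb S^2)^N$, with a single local maximum. Theorem 1 therefore makes such a chain stand up from almost every initial state, without any bracket computation.

## 7. Conclusions

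Under Assumption 1, a designed random vibration of arbitrarily small displacement makes the local maxima of the height the almost sure limits of almost all motions. One signal serves a whole compact family of mechanisms and needs no measurements. For planar chains, it attracts every non-equilibrium state to the upright position, which no asymptotically stabilizing periodic input or continuous periodic feedback of the kind in Remark 2 can do. The construction does not choose among several local maxima. Since the rare pulses are obtained by compactness, it also gives no useful estimate of the required acceleration or of the time before exponential convergence sets in.
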